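# Exact Low Rank and Sparse Matrix Recovery by Iteratively Reweighted Least Squares at a Dimension-Free Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lin and Yan extended Iteratively Reweighted Least Squares (IRLS) to objectives with a low rank term and a sparse term. They proved stationarity for fixed smoothing and observed linear convergence when the smoothing decays geometrically. This work proves that, for Robust PCA, their iteration converges to the true low rank matrix from any starting point, at the rate $1.1^{-t}$, for all exponents $0\le p,q\le1$. The matrix must be $\eta$-incoherent of rank $r$, the two smoothing parameters must start large and keep a prescribed ratio, and at most a fraction $c/(\eta r)$ of each row and column may be corrupted. This fraction has the optimal order. We then give each column its own matrix weight. For $n\times n$ products of Gaussian factors with $r\le\sqrt n$, the resulting method corrects, with high probability, a small constant fraction of adversarial errors in every row and column. It solves no semidefinite program, reads $O(n(r+\log n))$ entries, and takes $\tilde O(nr^2+r^6)$ arithmetic operations.

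## I. Introduction

Many tasks in vision and learning ask for a low rank matrix hidden behind sparse gross errors. In Robust Principal Component Analysis (RPCA) [1], [2], one observes
$$X=Z^\star+E^\star\in\mathbb R^{m\times n},$$
where $Z^\star$ has rank $r$ and $E^\star$ is sparse. A common model is
$$\min_Z\ \|Z\|_{S_p}^p+\lambda\|X-Z\|_q^q,\tag{1}$$
with $\|Z\|_{S_p}^p=\sum_i\sigma_i^p(Z)$ and $\|E\|_q^q=\sum_{ij}|E_{ij}|^q$. It is convex for $p=q=1$ and nonconvex for smaller exponents.

Lu, Lin and Yan [3] proposed to smooth every term of such a model and to keep one weight per term. They developed the method for Low-Rank Representation (LRR) and listed RPCA among its applications. Their theorem says that limit points are stationary for the smoothed problem. Their implementation divides the smoothing parameter by $1.1$ in each iteration, and they reported linear convergence without a proof.

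In this work we ask whether this iteration finds $Z^\star$, how fast it does so, and how many errors a fast reweighting method can correct.

### A. Related Works

For a single convex penalty, rates of IRLS are known under null space conditions [4], [5]; see [6] for the nuclear norm. Rates for nonconvex penalties are mostly local [4]. This includes the method of Kümmerle and Maly [7], which combines two weights to recover a matrix that is both low rank and row sparse. Lerman et al. [8] prove global convergence of a nonconvex IRLS for subspace recovery, where there is one non-smooth term and whole data points are outliers. We know of no published global recovery guarantee for nonconvex IRLS on (1).

For errors in arbitrary positions, the published RPCA guarantees that we know allow a fraction $O(1/(\eta r))$ of each row and column, where $\eta$ is the incoherence. This applies to convex programming [2], [9], alternating projections [10] and gradient descent [11]. It also applies to the method of [12], whose running time is nearly linear in the dimension. Constant fractions are known when the positions are random [1].

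Our second algorithm uses the fourth moment bound that certifies that a random subspace has no nearly sparse vector [13]; see also [14]. Such certificates are usually combined with Semi-Definite Programming (SDP). We enforce the bound by reweighting. Two tools are borrowed for this: the matrix exponential potential [15], and the fast filters of robust statistics [16], [17]. Trimming by rows and columns follows [11], and extending a small recovered submatrix follows [18].

### B. Contributions

- We prove that the joint IRLS of [3] recovers an incoherent $Z^\star$ at a linear rate, for all $0\le p,q\le1$, under the order-optimal corruption fraction $c/(\eta r)$ (Theorem 2). The rate does not depend on the dimensions, the rank or the condition number. The rank is not an input.
- We show that no choice of $p,q\le1$ and $\lambda$ lets model (1) tolerate a fraction much above $1/\sqrt r$ on a well-conditioned square matrix (Theorem 1).
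- We give a reweighting method that passes this limit under two deterministic conditions on the singular subspaces. It halves its error bound in $\tilde O(mnr+nr^4)$ operations (Theorem 3). For Gaussian factors with $r\le\sqrt n$, it corrects a constant fraction of errors in $\tilde O(nr^2+r^6)$ operations in total (Theorem 4).

The absolute constants in our corruption bounds are very small, and we have not optimized them. We report no experiments.

## II. Smoothed Robust PCA

We write $D^i$ for the $i$-th row of $D$ and $D_j$ for its $j$-th column. Similarly, $D^I$ and $D_J$ denote submatrices of rows and of columns. The spectral or Euclidean norm is $\|\cdot\|$, and $\|D\|_\infty=\max|D_{ij}|$. The entrywise product is $\circ$. We assume $n\ge2$.

A set of positions is **$\alpha$-sparse** if it has at most $\alpha n$ elements in each row and at most $\alpha m$ in each column. A matrix is $\alpha$-sparse if its support is. Let $Z^\star=U\Sigma V^T$ be a compact SVD, of rank $r\ge1$. We call $Z^\star$ **$\eta$-incoherent** if
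$$\|U^i\|^2\le\eta r/m,\qquad\|V^j\|^2\le\eta r/n\qquad\text{for all }i,j.$$

As allowed in [3], we smooth the two terms of (1) with separate parameters:
$$\mathcal J(Z)=\operatorname{Tr}(Z^TZ+\mu^2I)^{p/2}+\lambda\sum_{ij}\big((X-Z)_{ij}^2+\nu^2\big)^{q/2}.$$
The derivative is $p\mu^{p-2}ZM+\lambda q\nu^{q-2}N\circ(Z-X)$, with the weights
$$M=\Big(I+\frac{Z^TZ}{\mu^2}\Big)^{\frac p2-1},\qquad N_{ij}=\Big(1+\frac{(X-Z)_{ij}^2}{\nu^2}\Big)^{\frac q2-1}.\tag{2}$$
Exponent $0$ in (2) corresponds to the logarithmic penalty. If $X_{ij}$ is unobserved, we set $N_{ij}=0$.

There are two limits on what can be expected. First, incoherence alone cannot give more than the fraction $1/(\eta r)$. Indeed, take an $n\times n$ matrix with $r$ constant diagonal blocks of side $n/(\eta r)$. It is $\eta$-incoherent, and rescaling one block is a $1/(\eta r)$-sparse change. Second, model (1) has a limit of its own.

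**Theorem 1.** *Let $Z^\star\in\mathbb R^{n\times n}$ have rank $r$ and condition number $\chi=\sigma_1/\sigma_r$. Let $k$ be an integer with $\chi n/\sqrt r<k\le n$. Let $E^\star$ equal $\sigma_r/k$ on a $k\times k$ block and $0$ elsewhere. Then $Z^\star$ does not minimize (1), for any $0<p,q\le1$ and $\lambda>0$.*

All proofs are in the Appendix.

## III. IRLS Algorithms

### A. One Weight for Each Term

We fix the ratio $\mu/\nu$ and choose $\lambda$ so that $\lambda q\nu^{q-2}=4p\mu^{p-2}$. Setting the derivative to zero with frozen weights gives Algorithm 1.

> **Algorithm 1: Solving smoothed RPCA by IRLS**
>
> **Input:** $X$, $\alpha>0$, $1<\rho\le1.1$, $Z_0$, $\nu_0>0$. Put $\beta=10^6\alpha$.
>
> **For** $t=0,1,\dots$
> 1. Put $\nu_t=\nu_0\rho^{-t}$ and $\mu_t=\beta\sqrt{mn}\,\nu_t$.
> 2. Compute $M_t,N_t$ from $Z_t,\mu_t,\nu_t$ by (2).
> 3. Obtain $Z_{t+1}$ from
> $$Z_{t+1}M_t+4N_t\circ(Z_{t+1}-X)=0.\tag{3}$$

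Equation (3) splits into one positive definite system per row. When $p=q>0$, the parameter $\lambda=4(\beta\sqrt{mn})^{p-2}$ is constant, so this is the iteration of [3] applied to one fixed problem (1). When $p\ne q$, $\lambda$ is rescaled together with the smoothing.

### B. One Matrix Weight for Each Column

The error in Theorem 1 is both sparse and low rank. Once it enters the estimate, the estimated row space contains a nearly sparse vector. We now add a step that removes such vectors.

Let $\operatorname{av}$ denote the average over $j=1,\dots,n$, and let $\operatorname{sd}$ denote the corresponding standard deviation. Given $K\ge1$, an iteration limit $t_{\max}$ and a failure probability $\delta_0$, put
$$\zeta=10^{-5},\qquad k=\lceil\log_2n\rceil,\qquad L=(2k+1)(3k+2),$$
$$\ell=20\log(2n),\qquad s=\lceil C_0\log(nt_{\max}/\delta_0)\rceil,\qquad\theta=\frac{\zeta}{2\sqrt{sL}},$$
where $C_0$ is a large absolute constant.

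Suppose the current estimate is $Z=PC$, where $P\in\mathbb R^{m\times r}$ has orthonormal columns. Let $\Delta$ be a bound on its error. Put
$$x_j=\sqrt n\,C_j,\qquad\tau=\Delta^2/r,\qquad S=CC^T+\tau I.\tag{4}$$
Column $j$ receives a symmetric weight $R_j\in\mathbb R^{r\times r}$, and we solve the least squares problems
$$y_j=\arg\min_y\ \|y-x_j\|^2+y^TR_jy=(I+R_j)^{-1}x_j.\tag{5}$$
The result is monitored through
$$T_j=y_jy_j^T+\tau e^{-\ell R_j},\qquad\phi_j=S^{-1/2}T_jS^{-1/2}-I,\qquad\bar\phi=\operatorname{av}\phi_j.\tag{6}$$
The weights may be indefinite. The exponential term will keep $I+R_j$ positive definite.

Let $w\in[-1,1]^n$, and let $A$ be symmetric with $\|A\|_F\le1$. We call the pair $(w,A)$ **violating** if
$$\operatorname{av}w_j\langle\phi_j,A\rangle\ \ge\ K\operatorname{sd}(w)+\theta(1+\|\bar\phi\|_F).\tag{7}$$

For the sparse term we define $\operatorname{Trim}(\hat Z)$ as follows. Start with $\Gamma=\emptyset$ and scan the positions in decreasing order of $|X-\hat Z|$. Add a position to $\Gamma$ whenever $\Gamma$ stays $\alpha$-sparse. Return the matrix that equals $\hat Z$ on $\Gamma$ and $X$ elsewhere.

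> **Algorithm 2: IRLS with column weights**
>
> **Input:** $X,r,\alpha,K,t_{\max},\delta_0$.
>
> **Initialize:** $Z_0=0$, $\Delta_0=2\|\operatorname{Trim}(0)\|_F$.
>
> **For** $t=0,\dots,t_{\max}-1$
> 1. Write $Z_t=PC$, form (4) with $\Delta=2^{-t}\Delta_0$, and set all $R_j=0$.
> 2. Compute (5) and (6), and call Algorithm 3. If it returns $(w,A)$, add $\frac{\theta\tau}{2\ell}w_jS^{-1/2}AS^{-1/2}$ to each $R_j$ and repeat this step.
> 3. Put $Y=[y_1,\dots,y_n]/\sqrt n$ and $\hat Z=PCC^TS^{-1}Y$.
> 4. Let $Z_{t+1}$ be an approximation of $\operatorname{Trim}(\hat Z)$ of rank at most $r$, with Frobenius error at most three times the best possible.

In the next algorithm, $[B]=B/\|B\|_F$ and $[0]=0$.

> **Algorithm 3: Finding a violating pair**
>
> Try the pairs below in order, and return the first that satisfies (7). If none does, return nothing.
> 1. Try $(\mathbf 1,[\bar\phi])$.
> 2. Set $\mathcal F=\emptyset$ and run $L$ rounds. At the start of each round, define the operator $\mathcal C(A)=\operatorname{av}1_{j\notin\mathcal F}\langle\phi_j,A\rangle\phi_j$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_s$ in the space of symmetric matrices. For each $i$:
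>    - put $A=[\mathcal C^k\xi_i]$ and $a_j=\theta\langle\phi_j,A\rangle/K^2$;
>    - let $w_j$ be $a_j$ clipped to $[-1,1]$, and try $(w,A)$;
>    - add $\{j:|a_j|>1\}$ to $\mathcal F$.
> 3. Try $(1_{\mathcal F},[\operatorname{av}1_{j\in\mathcal F}\,\phi_j])$.

We count real arithmetic operations. A Gaussian sample costs $O(1)$, and an $r\times r$ symmetric eigendecomposition costs $O(r^3)$. The notation $\tilde O$ hides polylogarithmic factors in $m$, $n$, $t_{\max}$, $1/\delta_0$ and the inverse accuracy.

## IV. Algorithmic Analysis

The analysis of Algorithm 1 tracks four norms at once. Besides $\|D\|_\infty$, they are
$$\mathsf r(D)=\frac{\max_i\|D^i\|}{\sqrt{\beta n}},\qquad\mathsf c(D)=\frac{\max_j\|D_j\|}{\sqrt{\beta m}},\qquad\mathsf s(D)=\frac{\|D\|}{\beta\sqrt{mn}}.$$
By the Cauchy–Schwarz inequality,
$$\mathsf s(F\circ W)\le\mathsf r(F)\,\mathsf c(W).\tag{8}$$
This bounds the effect of the entrywise weight in spectral norm. The first lemma gives the reverse control: it bounds the effect of the spectral weight on single columns and entries.

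**Lemma 1.** *Let $\delta=10^{-3}$, $\mu=\beta\sqrt{mn}$ and $0\le p\le1$. Let $Z^\star$ be $\eta$-incoherent with $\beta\eta r\le\delta^2$. Suppose $D=Z-Z^\star$ satisfies $\mathsf s(D)\le1$ and $\mathsf c(D)\le198\delta$. Then $Q=I-M$ satisfies, for every $F\in\mathbb R^{m\times n}$,*
$$\mathsf c(FQ)\le\tfrac15\mathsf s(F),\qquad\|FQ\|_\infty\le\tfrac15\mathsf r(F).$$
*Moreover, $B=-Z^\star M$ satisfies*
$$\mathsf s(B)\le2,\qquad\mathsf c(B)\le\tfrac35,\qquad\mathsf r(B)\le2\delta,\qquad\|B\|_\infty\le\tfrac35\delta.$$

For Algorithm 2 we replace incoherence by two conditions. Put $v_j=\sqrt n\,V^Te_j$, so that $\operatorname{av}v_jv_j^T=I$.

- **(A1)** $\|U^I\|^2\le\zeta$ whenever $|I|\le\alpha m$.
- **(A2)** $\operatorname{av}\langle v_jv_j^T-I,A\rangle^2\le K^2\|A\|_F^2$ for every symmetric $A$.

**Lemma 2.** *Let $\phi_j\succeq-I$ for all $j$. Except with probability $2n^2Le^{-s/16}$, Algorithm 3 either returns a violating pair, or*
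$$I+\bar\phi\preceq2I\quad\text{and}\quad\operatorname{av}1_{j\in J}(I+\phi_j)\preceq12\zeta I\ \text{ for all }|J|\le\zeta^2n/K^2.\tag{9}$$
*It takes $\tilde O(nr^2)$ operations.*

**Lemma 3.** *Assume (A2) and $\|PC-Z^\star\|_F\le\Delta$. Then step 2 of Algorithm 2 keeps $R_j\succeq-\frac14I$, makes at most $12\ell r/\theta^2$ updates, and ends with $\|Y-C\|_F\le3.5\Delta$.*

**Lemma 4.** *Let $E^\star$ be $\alpha$-sparse. Suppose that the restriction of $\hat Z-Z^\star$ to every $\alpha$-sparse set has Frobenius norm at most $e$. Then $\|\operatorname{Trim}(\hat Z)-Z^\star\|_F\le3e$.*

We now state the convergence results. To include noise and missing entries, define
$$\hat E(\nu)_{ij}=\min\{1,|E^\star_{ij}|/\nu\}$$
at observed positions, and $\hat E(\nu)_{ij}=1$ at unobserved ones.

**Theorem 2.** *Let $0\le p,q\le1$, and let $Z^\star$ be $\eta$-incoherent with $\alpha\eta r\le10^{-12}$. Let $\nu_*\ge0$. Suppose that, for every positive $\nu\ge\nu_*$, the row sums of $\hat E(\nu)$ are at most $\alpha n$ and its column sums are at most $\alpha m$. Let $Z_0$ be arbitrary, and let $\nu_0\ge\|Z_0-Z^\star\|_\infty/\alpha$. Then, as long as $\nu_t\ge\nu_*$, Algorithm 1 satisfies*
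$$\|Z_t-Z^\star\|_\infty\le40\,\nu_0\rho^{-t},\qquad\|Z_t-Z^\star\|\le\mu_0\rho^{-t}.$$
*In particular, if the corrupted and unobserved positions together form an $\alpha$-sparse set, these bounds hold for all $t$.*

**Theorem 3.** *Let $X$ be fully observed. Assume (A1) and (A2) with $K\ge1$, and let $E^\star$ be any $\alpha$-sparse matrix with $\alpha\le\zeta^2/K^2$. With probability at least $1-\delta_0$, Algorithm 2 satisfies*
$$\|Z_t-Z^\star\|_F\le3\cdot2^{-t}\|Z^\star\|_F\qquad\text{for all }t\le t_{\max},$$
*and each of its iterations takes $\tilde O(mnr+nr^4)$ operations.*

Theorem 2 covers the value $\rho=1.1$ used in [3], with one least squares solve per smoothing level. Its proof does not use descent of $\mathcal J$, which cannot exclude spurious stationary points. Instead, the iterate stays in a neighborhood of $Z^\star$ that shrinks with the smoothing. Tracking entrywise errors under a decreasing threshold goes back to [10]. The additional norms let us do so without a rank projection or a spectral gap.

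In the noiseless case, $\nu_0$ can be read from the data. A row $z$ of $Z^\star$ has at most a fraction $\alpha\eta r$ of its squared norm on bad positions. Hence $\|z\|\le2\sqrt n\|X\|_\infty$ and $\|z\|_\infty\le2\sqrt{\eta r}\|X\|_\infty$. Thus $\nu_0=\|X\|_\infty/\alpha^2$ suffices whenever $\|Z_0\|_\infty\le\|X\|_\infty$. This includes the iterate produced by unit weights, which is the initialization in [3].

For noisy data, let $E^\star$ be an $(\alpha/2)$-sparse matrix plus a matrix with entries bounded by $\sigma$. Then $\nu_*=2\sigma/\alpha$ is admissible, and stopping at that level gives spectral error $O(\sigma\sqrt{mn})$.

Finally, incoherence implies (A2) with $K^2=\eta r$, because $\operatorname{av}(v_j^TAv_j)^2\le\max_j\|v_j\|^2\|A\|_F^2$. It also implies (A1) when $\alpha\eta r\le\zeta$. So Theorem 3 contains the fraction $c/(\eta r)$. For random matrices it gives much more, as we show next.

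## V. Random Low Rank Matrices

We consider the usual synthetic model $Z^\star=G_1G_2^T$, where $G_1\in\mathbb R^{m\times r}$ and $G_2\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1)$ entries.

**Lemma 5.** *There are absolute constants $c_0>0$ and $K_0\ge1$ with the following property. If $r\le c_0m$ and $r\le\sqrt n$, then (A1) holds with $\alpha=c_0$ and (A2) holds with $K=K_0$, except with probability $O(e^{-c_0m}+e^{-c_0\sqrt n})$.*

Only about $r$ rows and $r^2$ columns are needed in Lemma 5. We may therefore run Algorithm 2 on a small submatrix and obtain the rest by regression.

**Theorem 4.** *There are absolute constants $\alpha_0,C_1>0$ and a randomized algorithm with the following guarantee. Let $C_1(r+\log n)\le m\le n$, $r\le\sqrt n$ and $0<\epsilon<1$. Let $E^\star$ be any $\alpha_0$-sparse matrix. It may depend on $G_1,G_2$, but not on the random choices of the algorithm. Given $r$ and $\epsilon$, with probability $1-O(1/n)$ the algorithm*

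1. *reads $O(n(r+\log n))$ entries of $X$;*
2. *takes $\tilde O(nr^2+r^6)$ operations;*
3. *returns, in factored form, a matrix $Z$ with $\|Z-Z^\star\|_F\le\epsilon\|Z^\star\|_F$.*

For square matrices, the number of entries read is within a constant factor of the degrees of freedom once $r\ge\log n$. The running time is sublinear in the size of $X$ when $r\le n^{1/3-c}$, for fixed $c>0$ and inverse polynomial accuracy. Even at $r=\sqrt n$ it is $\tilde O(n^3)$, which up to logarithms is the cost of forming one weight $M$ in (2).

The restriction $r\le\sqrt n$ is probably necessary up to logarithms. Let $a\in\mathbb R^{2n}$ be sparse, $G$ Gaussian and $O$ an unknown orthogonal matrix. Multiplying the upper half of $[G,a]O$ by the transposed lower half gives $G_1G_2^T+a_1a_2^T$. An RPCA solver would thus reveal the support of $a$. For Bernoulli–Gaussian $a$ of constant density and $r\gg\sqrt n$, Mao and Wein [19] prove low-degree lower bounds for detecting $a$ and conjecture that recovering it is hard.

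## VI. Conclusions and Future Work

For incoherent RPCA with the order-optimal fraction of errors, joint IRLS with suitably coupled geometric smoothing converges globally and linearly to the true matrix, also for nonconvex exponents. One matrix weight per column raises the tolerated fraction to a constant for Gaussian factors of rank up to $\sqrt n$, without SDP. Our results do not establish a rate for the LRR iteration of [3]. It would also be useful to obtain realistic constants and to reduce the term $r^6$.

## Appendix

### A. Proof of Theorem 1

Suppose $Z^\star$ minimizes (1). Both $\|\cdot\|_q^q$ and $\|\cdot\|_{S_p}^p$ are subadditive, the latter by Rotfel'd's inequality. Comparing with $Z=0$ gives
$$r\sigma_r^p\le\|Z^\star\|_{S_p}^p\le\lambda\|Z^\star\|_q^q\le\lambda n^{2-q}r^{q/2}\sigma_1^q.$$
Comparing with $Z=X$ gives
$$\lambda k^{2-q}\sigma_r^q=\lambda\|E^\star\|_q^q\le\|E^\star\|_{S_p}^p=\sigma_r^p.$$
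Eliminating $\lambda$ yields $(k\sqrt r/n)^{2-q}\le\chi^q$. This contradicts $k\sqrt r/n>\chi\ge1$. ∎

### B. Proof of Lemma 1

For $0\le p\le1$ and $x\ge0$, the function $\omega(x)=(1+x^2)^{p/2-1}$ satisfies
$$0\le1-\omega(x)\le\frac{x^2}{1+x^2},\qquad x^2\omega(x)^2\le\frac{x^2}{1+x^2}.\tag{10}$$
Let $Q_0=Z^TZ(Z^TZ+\mu^2I)^{-1}$. By (10), $Q^2\preceq Q_0$ and $MZ^TZM\preceq\mu^2Q_0$. Also
$$(Q_0)_{jj}=\min_u\ \|u-e_j\|^2+\|Zu\|^2/\mu^2.$$
Take $u=(I-VV^T)e_j$, for which $Zu=Du$. Since $\|D\|\le\mu$ and $\|V^j\|\le\delta/\sqrt{\beta n}$, we get
$$\sqrt{(Q_0)_{jj}}\le2\|V^j\|+\frac{\|D_j\|}\mu\le\frac{200\delta}{\sqrt{\beta n}}=\frac1{5\sqrt{\beta n}}.$$
The same bound therefore holds for $\|Qe_j\|$ and for $\|ZMe_j\|/\mu$. This gives the two claims on $FQ$, and also $\mathsf c(ZM)\le1/5$. From $Q_0\preceq I$ we get $\mathsf s(ZM)\le1$.

Now $B=DM-ZM=D-DQ-ZM$. The first form gives $\mathsf s(B)\le2$, and the second gives $\mathsf c(B)\le3/5$. Finally, $B=UU^TB$ and $\|U^i\|\le\delta/\sqrt{\beta m}$. Hence $\mathsf r(B)\le\delta\,\mathsf s(B)$ and $\|B\|_\infty\le\delta\,\mathsf c(B)$. ∎

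### C. Proof of Theorem 2

Let $\delta=10^{-3}$, so that $\alpha/\beta=\delta^2$ and $\beta\eta r\le\delta^2$. We prove by induction that $D=(Z_t-Z^\star)/\nu_t$ satisfies
$$\|D\|_\infty\le40,\qquad\mathsf s(D)\le1,\qquad\mathsf r(D)\le198\delta,\qquad\mathsf c(D)\le198\delta.\tag{11}$$
For $t=0$ this follows from $\|D\|_\infty\le\alpha$.

Assume (11) at step $t$, with $\nu_t\ge\nu_*$. Rescale all matrices so that $\nu_t=1$, and drop the index $t$. The assumption on the row and column sums of $\hat E$, together with the Schur test, gives
$$\mathsf r(\hat E)\le\delta,\qquad\mathsf c(\hat E)\le\delta,\qquad\mathsf s(\hat E)\le\delta^2.$$

Let $D^+=Z_{t+1}-Z^\star$, and let $Q,B$ be as in Lemma 1. Equation (3) reads
$$(1+4N)\circ D^+=F+4N\circ E^\star,\qquad F=B+D^+Q.$$
Dividing entrywise, we obtain
$$D^+=\tfrac15F+W\circ F+H,\tag{12}$$
where
$$W_{ij}=\frac1{1+4N_{ij}}-\frac15,\qquad H_{ij}=\frac{4N_{ij}}{1+4N_{ij}}E^\star_{ij}.$$

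At an observed position, the residual is $E^\star_{ij}-D_{ij}$. By (10) with exponent $q$,
$$0\le W_{ij}\le1-N_{ij}\le\hat E_{ij}+|D_{ij}|,$$
$$|H_{ij}|\le4N_{ij}|E^\star_{ij}-D_{ij}|+\tfrac45|D_{ij}|\le4+32=36.$$
Since also $|H_{ij}|\le|E^\star_{ij}|$, we have $|H_{ij}|\le36\hat E_{ij}$. At an unobserved position, $H_{ij}=0$ and $W_{ij}\le\hat E_{ij}$. Therefore
$$\mathsf r(W),\mathsf c(W)\le\tfrac15,\qquad\mathsf r(H),\mathsf c(H)\le36\delta,\qquad\mathsf s(H)\le36\delta^2.$$

Put $a=\mathsf r(D^+)$ and $b=\mathsf s(D^+)$. Lemma 1 and $\|Q\|\le1$ give
$$\mathsf r(F)\le2\delta+a,\qquad\|F\|_\infty\le\frac{3\delta+a}5,\qquad\mathsf s(F)\le2+b,\qquad\mathsf c(F)\le\frac{3+b}5.$$
We now take the four norms of (12) in turn.

*Rows.* We have $a\le(2\delta+a)/5+(3\delta+a)/25+36\delta$, so $a\le49\delta$. It follows that $\mathsf r(F)\le51\delta$ and $\|F\|_\infty\le11\delta$.

*Spectral norm.* By (8), $b\le(2+b)/5+51\delta/5+36\delta^2$, so $b\le0.52$.

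*Columns.* We have $\mathsf c(D^+)\le3.52/25+11\delta/5+36\delta=179\delta$.

*Entries.* Since $\frac15+W_{ij}\le1$, we have $\|D^+\|_\infty\le11\delta+36$.

Passing from $\nu_t$ to $\nu_{t+1}$ multiplies these four bounds by $\rho\le1.1$. They then still satisfy (11). ∎

### D. Proof of Lemma 2

In each round, with probability at least $1-(n+r^2)e^{-s/16}$,
$$\frac1s\sum_i\langle\mathcal C^k\phi_j,\xi_i\rangle^2\ge\frac12\|\mathcal C^k\phi_j\|_F^2\ \text{ for all }j,\qquad\frac1s\sum_i\|\mathcal C^k\xi_i\|_F^2\le2\operatorname{Tr}\mathcal C^{2k}.\tag{13}$$
These are chi-square tail bounds, and the second is applied in an eigenbasis of $\mathcal C$. Assume that (13) holds in all rounds and that no pair is returned.

The first pair fails (7), so $\|\bar\phi\|_F\le1$. This is the first claim of (9). It also gives $0\preceq I+\phi_j\preceq2nI$, and hence $\operatorname{Tr}\mathcal C\le4n^3$.

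Consider a pair tried in step 2, and put $u=K(\operatorname{av}w_j^2)^{1/2}/\theta$. Since $w_ja_j\ge w_j^2$, failure of (7) gives $u^2<u+2$, so $u<2$. Thus this pair adds at most $4\theta^2n/K^2$ indices to $\mathcal F$. Summing over the $sL$ pairs gives
$$|\mathcal F|\le\zeta^2n/K^2.$$

Let $\mathcal C'\preceq\mathcal C$ be the operator defined by $\mathcal F$ at the end of a round. The remaining indices were not clipped, so $\langle A,\mathcal C'A\rangle\le4K^2$ for every $A$ of that round. With (13), this gives
$$\operatorname{Tr}(\mathcal C^{2k}\mathcal C')\le\frac2s\sum_i\langle\mathcal C^k\xi_i,\mathcal C'\mathcal C^k\xi_i\rangle\le16K^2\operatorname{Tr}\mathcal C^{2k}.$$
If $A$ is a unit eigenvector of $\mathcal C'$ with eigenvalue $\kappa$, then $\langle A,\mathcal C^{2k}A\rangle\ge\langle A,\mathcal CA\rangle^{2k}\ge\kappa^{2k}$. So the left side is at least $\operatorname{Tr}(\mathcal C')^{2k+1}$. The dimension is at most $2^{2k+1}$, so Hölder's inequality gives $\operatorname{Tr}\mathcal C^{2k}\le2\operatorname{Tr}\mathcal C^{2k+1}/\|\mathcal C\|$ when $\mathcal C\ne0$.

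Consequently, $\operatorname{Tr}\mathcal C^{2k+1}$ at least halves in every round with $\|\mathcal C\|\ge64K^2$. It starts at most at $(4n^3)^{2k+1}\le2^L$. Since $\mathcal C$ only decreases, the final operator has norm at most $64K^2$.

For $|J|\le\zeta^2n/K^2$, the Cauchy–Schwarz inequality now gives
$$\|\operatorname{av}1_{j\in J\setminus\mathcal F}\,\phi_j\|_F\le8\zeta.$$
The last pair fails (7), so
$$\|\operatorname{av}1_{j\in\mathcal F}\,\phi_j\|_F\le\zeta+2\theta\le2\zeta.$$
Because $I+\phi_j\succeq0$, the sum over $J$ in (9) is dominated by the sum over $J\cup\mathcal F$. That sum is at most $(10\zeta+2\zeta^2)I$, which proves (9).

The algorithm applies $\mathcal C$ at most $ksL$ times, at cost $O(nr^2)$ each. ∎

### E. Proof of Lemma 3

For the analysis, project the estimate onto the true row space. Put $g_j=CVv_j$ and
$$S_0=S-\operatorname{av}g_jg_j^T=C(I-VV^T)C^T+\tau I.$$
Since $Z^\star(I-VV^T)=0$,
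$$\operatorname{av}\|x_j-g_j\|^2=\|C(I-VV^T)\|_F^2\le\Delta^2.$$
Hence $S_0\succeq0$ and $\operatorname{Tr}S_0\le2\Delta^2$.

Let $f_j(R)=\|x_j\|^2-x_j^T(I+R)^{-1}x_j$ be the optimal value in (5). Define
$$\Phi=\operatorname{av}\Big[f_j(R_j)-\frac\tau\ell\operatorname{Tr}e^{-\ell R_j}-\langle R_j,g_jg_j^T+S_0\rangle\Big].$$
Initially $\Phi=-\Delta^2/\ell$.

*Upper bound.* Completing the square gives
$$f_j(R_j)=\|g_j-x_j\|^2+g_j^TR_jg_j-(y_j-g_j)^T(I+R_j)(y_j-g_j).$$
So, whenever all $R_j\succeq-\frac12I$,
$$\Phi\le2\Delta^2-\frac12\operatorname{av}\|y_j-g_j\|^2-\frac\tau\ell\operatorname{av}\operatorname{Tr}e^{-\ell R_j}.\tag{14}$$

*Gain of one update.* Suppose all $R_j\succeq-\frac14I$. Put $h=\theta\tau/(2\ell)$, and let $H_j=hw_jS^{-1/2}AS^{-1/2}$ be the update. Then $\|H_j\|\le1/(2\ell)$, so $R_j+H_j\succeq-\frac12I$. The resolvent identity gives
$$f_j(R_j+H_j)-f_j(R_j)=y_j^TH_jy_j-y_j^TH_j(I+R_j+H_j)^{-1}H_jy_j\ge y_j^T(H_j-2H_j^2)y_j.$$
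The Golden–Thompson inequality and $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
$$\operatorname{Tr}e^{-\ell(R_j+H_j)}\le\langle e^{-\ell R_j},\,I-\ell H_j+\ell^2H_j^2\rangle.$$
Therefore $\Phi$ increases by at least
$$\operatorname{av}\langle H_j,T_j-S\rangle-\operatorname{av}\langle H_j,g_jg_j^T+S_0-S\rangle-\ell\operatorname{av}\langle H_j^2,T_j\rangle.\tag{15}$$

By (7), the first average is at least $hK\operatorname{sd}(w)+h\theta(1+\|\bar\phi\|_F)$.

Put $\Theta=S^{-1/2}CV$, so that $\|\Theta\|\le1$. The second average equals
$$h\operatorname{av}w_j\langle\Theta^TA\Theta,\,v_jv_j^T-I\rangle.$$
The inner products have mean zero, so (A2) bounds this by $hK\operatorname{sd}(w)$.

Since $S\succeq\tau I$, we have $H_j^2\preceq(h^2/\tau)S^{-1/2}A^2S^{-1/2}$. So the last term of (15) is at most
$$\frac{\ell h^2}\tau\langle A^2,I+\bar\phi\rangle\le\frac{h\theta}2(1+\|\bar\phi\|_F).$$
Thus each update increases $\Phi$ by at least $h\theta/2$.

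*Conclusion.* After $i$ such updates, (14) gives
$$\frac{ih\theta}2+\frac12\operatorname{av}\|y_j-g_j\|^2+\frac\tau\ell\operatorname{av}\operatorname{Tr}e^{-\ell R_j}\le3\Delta^2.\tag{16}$$
The third term shows that $e^{-\ell\lambda_{\min}(R_j)}\le3\ell rn\le e^{\ell/4}$. So $R_j\succeq-\frac14I$ holds again, and by induction (16) holds throughout. Its first term gives $i\le12\ell r/\theta^2$. Its second term gives $\|Y-C\|_F\le(\sqrt6+1)\Delta\le3.5\Delta$. ∎

### F. Proof of Lemma 4

Let $\Omega$ be the support of $E^\star$. Put $D=\hat Z-Z^\star$ and $F=X-\hat Z=E^\star-D$. In this proof a subscript denotes restriction to a set of positions.

Each position in $\Omega\setminus\Gamma$ was rejected because its row or its column was already full. A full row has at least as many positions in $\Gamma\setminus\Omega$ as in $\Omega\setminus\Gamma$. Each selected residual in that row is at least as large as each residual the row caused to be rejected. The same holds for columns. Therefore
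$$\|F_{\Omega\setminus\Gamma}\|_F^2\le2\|F_{\Gamma\setminus\Omega}\|_F^2=2\|D_{\Gamma\setminus\Omega}\|_F^2\le2e^2.$$
The error of $\operatorname{Trim}(\hat Z)$ equals $D$ on $\Gamma$, equals $F+D$ on $\Omega\setminus\Gamma$, and vanishes elsewhere. Its squared norm is at most $e^2+(1+\sqrt2)^2e^2\le9e^2$. ∎

### G. Proof of Theorem 3

By (A1), Lemma 4 applies to $\hat Z=0$ with $e=\sqrt\zeta\|Z^\star\|_F$. Hence $\|Z^\star\|_F\le\Delta_0\le3\|Z^\star\|_F$. It suffices to show that $\|Z_t-Z^\star\|_F\le\Delta$ implies $\|Z_{t+1}-Z^\star\|_F\le\Delta/2$.

By Lemma 3, step 2 ends. Assume that (9) holds at that time. Put $Q=C^TS^{-1}Y$, so that $\hat Z=Z_tQ$. We have $\|S^{-1/2}C\|\le1$ and $y_jy_j^T\preceq T_j$. So (9) gives
$$\|Q\|\le\sqrt2,\qquad\|Q_J\|\le\sqrt{12\zeta}\quad\text{for }|J|\le\alpha n.\tag{17}$$

Next,
$$Z_t-\hat Z=P\big[\tau S^{-1}C+CC^TS^{-1}(C-Y)\big].$$
The $r$ singular values of $\tau S^{-1}C$ are at most $\sqrt\tau/2$. With Lemma 3, this gives $\|Z_t(I-Q)\|_F\le4\Delta$. By (17), it follows that $\|Z^\star(I-Q)\|_F\le7\Delta$.

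Now decompose
$$\hat Z-Z^\star=(Z_t-Z^\star)Q-Z^\star(I-Q),$$
and restrict it to an $\alpha$-sparse set. Applying (17) row by row bounds the first term by $\sqrt{12\zeta}\,\Delta$. The columns of the second term lie in the span of $U$, so applying (A1) column by column bounds it by $7\sqrt\zeta\,\Delta$. Lemma 4 then gives
$$\|\operatorname{Trim}(\hat Z)-Z^\star\|_F\le33\sqrt\zeta\,\Delta.$$
Since $Z^\star$ has rank $r$, step 4 increases this error by a factor of at most $4$. Finally, $132\sqrt\zeta<1/2$.

It remains to count operations and failures. Step 2 is executed $\tilde O(r)$ times, at cost $\tilde O(nr^3)$ each. Steps 1 and 3 and the trimming cost $\tilde O(mnr)$. A Gaussian sketch of width $O(r)$ carries out step 4 with probability at least $1/2$ in $O(mnr)$ operations [20, Thm. 10.5]. We repeat it $s$ times and keep the best result. For large $C_0$, a union bound over these repetitions and all calls of Algorithm 3 gives failure probability at most $\delta_0$. ∎

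### H. Proof of Lemma 5

For an $a\times r$ Gaussian matrix $G$, each of the bounds
$$\|G\|\le\sqrt a+\sqrt r+u,\qquad\sigma_r(G)\ge\sqrt a-\sqrt r-u$$
fails with probability at most $e^{-u^2/2}$.

We have $\|U^I\|\le\|G_1^I\|/\sigma_r(G_1)$. There are at most $\exp(c_0m\log(e/c_0))$ sets with $|I|\le c_0m$. Take $u=\sqrt{\zeta m}/4$. For small $c_0$, a union bound gives $\|G_1^I\|\le\sqrt{\zeta m}/2$ for all these sets, and also $\sigma_r(G_1)\ge\sqrt m/2$. This proves (A1).

For (A2) we use the following case of [21, Thm. 1]. Let $\psi_1,\dots,\psi_n$ be independent random vectors in $\mathbb R^d$, with $d\le n$. Suppose their unit marginals have subexponential norm $O(1)$. Suppose also that $\max_j\|\psi_j\|=O(\sqrt d)$ except with probability $e^{-\sqrt d}$. Then, except with probability $2e^{-c\sqrt d}$, their empirical second moment matrix is within $O(\sqrt{d/n})$ of its mean in spectral norm.

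Extend the rows $b_j$ of $G_2$ by independent Gaussian coordinates to dimension $r_0=\lfloor\sqrt n\rfloor$. Apply the cited result to $b_jb_j^T-I$, with $d=r_0(r_0+1)/2$. The marginals are centered Gaussian quadratic forms, and the norms are bounded by chi-square tails, so the hypotheses hold. Restricting to the original coordinates gives
$$\operatorname{av}\langle b_jb_j^T-I,A'\rangle^2=O(\|A'\|_F^2)$$
for all symmetric $A'$.

Finally, $v_j=\Lambda b_j$ for a matrix $\Lambda$ with $\|\Lambda\|=\sqrt n/\sigma_r(G_2)$. This norm is at most $2$ with the stated probability. The left side of (A2) is the empirical variance of $b_j^TA'b_j$, where $A'=\Lambda^TA\Lambda$. A variance is at most the mean squared distance to any constant, so (A2) follows. ∎

### I. Proof of Theorem 4

Put $\alpha_0=\min\{c_0/4,\ \zeta^2/(2K_0^2)\}$ and $d=\lceil C_1(r+\log n)\rceil$. Choose uniformly a set $I$ of $d$ rows. Choose uniformly two nested sets $J\subseteq J'$ of columns, of sizes $d$ and $\min\{n,d^2\}$. Read $X^I$ and $X_J$.

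For large $C_1$, the following hold with probability $1-O(1/n)$.

- Every column has at most a fraction $2\alpha_0$ of errors within $I$. The same holds for every row within $J$ and within $J'$. This is Hoeffding's inequality, applied conditionally on $G_1,G_2,E^\star$.
- The submatrices $G_1^I$, $G_2^J$ and $G_2^{J'}$ are Gaussian, because the sets are independent of the factors. By Lemma 5, the spans of the first two satisfy (A1) with fraction $c_0$, and the span of the third satisfies (A2).
- The matrix $B=(Z^\star)^I_J$ has $\sigma_r(B)\ge1$, and $\|Z^\star\|_F\le n^{O(1)}$.

Let $\epsilon'=\epsilon n^{-C_2}$ for a large constant $C_2$. Run Algorithm 2 on $X^I_{J'}$ with $\alpha=2\alpha_0$, $K=K_0$ and $\delta_0=1/n$. By Theorem 3, in $\tilde O(r^6)$ operations we obtain $\tilde B$ of rank at most $r$ with $\|\tilde B-B\|\le\epsilon'$. Since $\sigma_r(B)\ge1$, its rank is exactly $r$. Its pseudoinverse and its row and column space projectors are then within $O(\epsilon')$ of those of $B$.

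Let $\Pi$ and $\tilde\Pi$ be the column space projectors of $B$ and $\tilde B$. Let $\mathcal H$ keep the $\lfloor2\alpha_0d\rfloor$ largest entries of a vector, in absolute value. For each column $x=z^\star+e$ of $X^I$, start from $z=0$ and iterate
$$z^+=x-\mathcal H(x-\tilde\Pi z).$$
Put $u=z^\star-\tilde\Pi z=\Pi(z^\star-z)+(\Pi-\tilde\Pi)z$. Then $z^+-z^\star=e-\mathcal H(e+u)$. Let $\Lambda$ be the union of the supports of $e$ and $\mathcal H(e+u)$, so that $|\Lambda|\le c_0d$. Since $\mathcal H$ gives a best sparse approximation, (A1) yields
$$\|z^+-z^\star\|\le2\|u_\Lambda\|\le2\sqrt\zeta\,\|z-z^\star\|+O(\epsilon')\|z\|.$$
So $O(\log(1/\epsilon'))$ iterations, of cost $\tilde O(r^2)$ each, give relative error $O(\epsilon')$. This recovers $(Z^\star)^I$. Treating the rows of $X_J$ in the same way recovers $Z^\star_J$.

Because $B$ has rank $r$,
$$Z^\star=Z^\star_J\,B^\dagger\,(Z^\star)^I.$$
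We return the three estimated factors. The error of their product is at most $\epsilon'n^{O(1)}\le\epsilon\le\epsilon\|Z^\star\|_F$. The total cost is $\tilde O(nr^2+r^6)$. ∎
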